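# THE EVALUATION COMPLEXITY OF DUALITY FOR INCREASING CONVEX-ALONG-RAYS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many values of a lower semicontinuous increasing convex-along-rays function of $n$ variables must be computed to match the best lower bound for its minimum given by $m$ min-type minorants. On a finite feasible set $X$ we show that $m(1+\sqrt{(\ln m)/n})^{O(n)}\ln(2|X|)$ values suffice. For large $n$ and $m\ge n^4$ the exponent has the right order, even for randomized methods. We also give matching bounds, up to a constant in the exponent and a factor $\ln(2/\varepsilon)$, for increasing positively homogeneous functions on the unit simplex, with relative error $\varepsilon\le10^{-3}$, large $n$ and $n^2\le m\le e^n$. If in addition $\varepsilon$ is fixed and $m$ is polynomial in $n$, the number of values required is $m^{\Theta(\ln n)}$.

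**Key words.** Abstract convexity, increasing convex-along-rays functions, min-type functions, Fenchel-Moreau duality, oracle complexity.

## 1. Introduction

Abstract convexity replaces affine minorants with other elementary functions, with the aim of carrying duality and cutting plane methods over to global optimization [14]. The model case is that of the min-type functions $\langle l,x\rangle=\min_{l_i>0}l_ix_i$ on $\mathbf R^n_+$. Rubinov [13] proved that the upper envelopes of their vertical shifts are exactly the lower semicontinuous (l.s.c.) increasing convex-along-rays (ICAR) functions. Consequently the minimum of such a function $f$ over a compact set $X$ is the limit of the dual values

$$v_m(f,X)=\sup_{l^1,\dots,l^m}\ \min_{x\in X}\ \max_{j\le m}\big(\langle l^j,x\rangle-f_L^*(l^j)\big),$$

where $f^*_L$ is the Fenchel-Moreau conjugate. The cutting angle method [2] builds such bounds by evaluating $f$ and collecting minorants. Polyblock methods [15] rest on a similar principle.

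The absence of a duality gap says nothing about efficiency. Every l.s.c. function on the unit simplex has an ICAR extension [13], so no method can be fast on the whole class. One can still hope for a method that is fast whenever a few minorants, unknown to the method, give a good bound. For Lipschitz functions, instance-dependent bounds are known up to factors exponential in the dimension ([4], see also [16]). An exponential loss is unavoidable for Euclidean cone minorants, already when $m=2$ (Example 5.1).

In this paper we show that min-type minorants behave differently, and we determine the loss. Put

$$R(n,m)=\Big(1+\sqrt{\tfrac{\ln m}{n}}\Big)^n\le e^{\sqrt{n\ln m}}.$$

For finite $X$ we construct a deterministic method that certifies a lower bound of at least $v_m(f,X)$ after $mR(n,m)^{O(1)}\ln(2|X|)$ evaluations (Theorem 4.1). It also returns a feasible point, which is $\eta$-optimal whenever the maximum of some $m$ minorants is within $\eta$ of $f$ on $X$. The factor $R(n,m)^{O(1)}$ is subexponential in $n$ whenever $m$ is. For large $n$ and $m\ge n^4$, a fixed power of $R(n,m)$ is necessary (Theorem 5.1).

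We then consider the standard problem of the cutting angle method: minimizing a finite increasing positively homogeneous (IPH) function over the unit simplex. Put

$$\Lambda=\frac{\ln m}{\bar\varepsilon}\,\ln\Big(2+\frac{n\bar\varepsilon^{\,2}}{\ln m}\Big),\qquad \bar\varepsilon=\max\Big\{\varepsilon,\sqrt{\tfrac{\ln m}{n}}\Big\}.\tag{1.1}$$

Let $n$ be large, $n^2\le m\le e^n$ and $\varepsilon\le10^{-3}$. To reach the bound $(1-\varepsilon)v_m$, we show that $e^{O(\Lambda)}\ln(2/\varepsilon)$ evaluations are sufficient and $e^{\Omega(\Lambda)}$ are necessary (Theorems 6.1 and 6.2). Throughout, only evaluations are counted. The auxiliary computations may take exponential time.

The main tool is a theorem on inserting points of a small set between comparable points of $\mathbf R^n_+$. Its closest predecessor is the theorem of Hunter, Milojević, Sudakov and Tomon [9, 10] on cross-disjoint families, which concerns $\{0,1\}^n$ and is related to [3]. We use the sampling idea of [1, 9] together with range trees [6]. Inner approximations of a similar kind in fixed dimension appear in [11]. The random deletion in Section 6 is borrowed from proof complexity [5]. Certifying the value of a monotone Boolean function at a single point is a different problem, treated in [7].

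## 2. Preliminaries

Inequalities, maxima and minima of vectors are taken coordinatewise. We write

- $\mathcal T(l)=\{i:l_i>0\}$ and $\langle l,x\rangle=\min_{i\in\mathcal T(l)}l_ix_i$, with $\langle0,x\rangle=0$;
- $1/z$ for the vector with coordinates $1/z_i$ on $\mathcal T(z)$ and $0$ elsewhere;
- $K(z)=\{x:x\ge z\}$, called the *cone with apex* $z$;
- $Z_k=\{z\in\mathbf R^n_+:|\mathcal T(z)|\le k\}$;
- $\mathbf 1=(1,\dots,1)$ and $S=\{x\in\mathbf R^n_+:\sum_ix_i=1\}$.

The constants $C,c>0$, $n_0$ and those implied by $O(\cdot)$ are absolute. All measures on $\mathbf R^n_+$ are probability measures with finite support. For $m\ge2$ we have

$$R(n,m)\ge1+\sqrt{n\ln m},\qquad\text{and}\qquad R(n,m)\ge2^{\sqrt{n\ln m}}\ \text{ if }\ln m\le n.\tag{2.1}$$

In particular $n$, $\ln m$ and absolute constants are bounded by fixed powers of $R(n,m)$.

A function $f:\mathbf R^n_+\to\mathbf R\cup\{+\infty\}$ is *ICAR* if it is increasing and $\lambda\mapsto f(\lambda x)$ is convex on $(0,\infty)$ for every $x$. Every IPH function is ICAR. Let $H$ consist of the functions $\langle l,\cdot\rangle-\gamma$ with $l\in\mathbf R^n_+$ and $\gamma\in\mathbf R$. Put $s(f,H)=\{h\in H:h\le f\}$ and $f_L^*(l)=\sup_x(\langle l,x\rangle-f(x))$.

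**Theorem 2.1.** ([13]) *A l.s.c. ICAR function $f$ is the supremum of $s(f,H)$. Every finite ICAR function is l.s.c.*

DEFINITION 2.1. Let $f$ be l.s.c. and ICAR, and let $X\subset\mathbf R^n_+$ be nonempty and compact. Let $\mathcal M_m(f)$ be the set of maxima of $m$ members of $s(f,H)$. Put

$$v_m(f,X)=\sup_{q\in\mathcal M_m(f)}\min_Xq,\qquad u_m(f,X)=\inf_{q\in\mathcal M_m(f)}\sup\{f(x):x\in X,\ q(x)\le\min_Xf\}.$$

Thus $u_m$ measures how well $m$ minorants can exclude non-optimal points. Clearly $v_m\le\min_Xf\le u_m$. If some $q\in\mathcal M_m(f)$ satisfies $f\le q+\eta$ on $X$, then both numbers are within $\eta$ of the minimum.

**Proposition 2.1.** *Let $f$ and $X$ be as above.*

*1) If $q\in\mathcal M_m(f)$ and $v\in\mathbf R$, then $\{q\ge v\}$ is a union of at most $m$ cones $K(z)$ with $f(z)\ge v$.*

*2) If $X\subset K(z^1)\cup\dots\cup K(z^m)$ with $z^j\in\mathbf R^n_+$, then $v_m(f,X)\ge\min_jf(z^j)$.*

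*Proof.* 1) Let $h=\langle l,\cdot\rangle-\gamma\le f$. The set $\{h\ge v\}$ is empty or equals $K(z)$ with $z=\max(v+\gamma,0)\cdot(1/l)$. In the latter case $f(z)\ge h(z)\ge v$.

2) Let $v<\min_jf(z^j)$. Theorem 2.1 gives $h_j\in s(f,H)$ with $h_j(z^j)>v$. Then $h_j>v$ on $K(z^j)$. □

A *method* knows $X$, $m$ and the required accuracy. It evaluates $f$ at points of $\mathbf R^n_+$, each of which may depend on the earlier values and, for a randomized method, on random choices. Its *cost* is the largest number of evaluations it can make.

REMARK 2.1. Suppose a finite IPH function $p$ has been evaluated at $w^1,\dots,w^m$. Then $\max_jp(w^j)\langle1/w^j,\cdot\rangle$ is an IPH member of $\mathcal M_m(p)$ with the same values at these points. So in the class of IPH functions no $m$ evaluations, however well chosen, can prove a bound above $v_m(p,X)$.

## 3. Interpolating sets

DEFINITION 3.1. Let $\mu$ be a measure and $Z\subset\mathbf R^n_+$. A finite set $W\subset\mathbf R^n_+$ is *$\delta$-interpolating* for $(\mu,Z)$ if

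$$\mu\{x\ge z:\ \text{no }w\in W\text{ satisfies }z\le w\le x\}\le\delta\quad\text{for all }z\in Z.$$

If $z\le w\le x$ and $f$ is increasing, then $f(w)$ is at least as good a lower bound for $f(x)$ as $f(z)$. So the values on $W$ replace the value at any unknown point of $Z$, outside a set of measure $\delta$.

Put $B(j)=\binom nj2^{8j}$ for $j\le n$ and $B(j)=2^{8n}$ for $j>n$. Since $\binom nj\le(en/j)^j$,

$$\ln B(j)\le j\ln\big(700(1+n/j)\big).\tag{3.1}$$

**Theorem 3.1.** *Let $\mu$ be a measure and $0<\delta\le1/2$.*

*1) For all integers $k,r\ge1$ there is a $\delta$-interpolating set for $(\mu,Z_k)$ with at most $100n^2\delta^{-9r}B(rk)^{1/r}$ points.*

*2) There is a $\delta$-interpolating set for $(\mu,\mathbf R^n_+)$ with at most $\delta^{-1}R(n,1/\delta)^C$ points.*

We prepare the proof with two lemmas. The first loses a factor exponential in $n$. The second takes the $r$-th root of that loss.

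**Lemma 3.1.** *Let $0<\delta\le1$ and $0<s\le1/2$. There is a $\delta$-interpolating set for $(\mu,\mathbf R^n_+)$ with at most $(2/s)^{4n}\delta^{-1-4s}$ points. For each $j\ge1$ there is one for $(\mu,Z_j)$ with at most $B(j)\delta^{-3}$ points.*

*Proof.* Let $\xi:[0,1)\to\mathbf R^n_+$ be a step function with distribution $\mu$. Fix an index $i$ and a Borel set $A\subset[0,1)$ of positive measure. Divide $A$ into two halves of equal measure so that no value of $\xi_i$ on the first exceeds a value on the second. Divide each half in the same way, and continue. This gives $2^d$ pieces of each depth $d\ge0$.

Given $t$, call a piece *cut* if it meets both $\{\xi_i\ge t\}$ and its complement. At most one half of a cut piece is cut, and at most one half lies in $\{\xi_i\ge t\}$. So, apart from a null set, $A\cap\{\xi_i\ge t\}$ is a union of pieces contained in it, at most one of each depth.

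Apply this division to $[0,1)$ with $i=1$, to every resulting piece with $i=2$, and so on. For each $d\in\mathbf Z^n_+$ we obtain $2^{|d|}$ *cells of type $d$*, each of measure $2^{-|d|}$, where $|d|=\sum_id_i$. Apart from a null set, $\{\xi\ge z\}$ is a union of cells contained in it, at most one of each type.

For a cell $A$ let $w_A=\min_A\xi$. If $A\subset\{\xi\ge z\}$, then $z\le w_A\le\xi$ on $A$. Put $M=(2/s)^n$, so that

$$\sum_d2^{-s|d|}=(1-2^{-s})^{-n}\le M.$$

Define $D$ by $2^{(1-s)D}=M/\delta$, and let $W$ consist of the points $w_A$ for cells with $|d|\le D$. For every $z$ the exceptional measure is at most

$$\sum_{|d|>D}2^{-|d|}\le2^{-(1-s)D}M=\delta.$$

Since $(1+s)/(1-s)\le1+4s\le3$, we also have

$$|W|\le\sum_{|d|\le D}2^{|d|}\le2^{(1+s)D}M\le M^4\delta^{-1-4s}.$$

For the last assertion we may assume $j\le n$. Apply the first assertion with $s=1/2$ to the projection of $\mu$ on each set of $j$ coordinates, and complete the resulting points with zeros. □

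**Lemma 3.2.** *Let $\pi$ be a measure on $Z_k$ and $\mu$ a measure on $\mathbf R^n_+$. Let $E\subset\{(z,x):z\le x\}$ satisfy $(\pi\times\mu)(E)\ge\delta>0$. Then for each integer $r\ge1$ there is $w\in\mathbf R^n_+$ such that*

$$(\pi\times\mu)\{(z,x)\in E:z\le w\le x\}\ge\frac{\delta^{4r}}{16\,B(rk)^{1/r}}.$$

*Proof.* Draw $z^1,\dots,z^r$ from $\pi$ and $x^1,\dots,x^r$ from $\mu$, all independently. Let $G$ be the event that all $r^2$ pairs $(z^a,x^b)$ belong to $E$. Two applications of Jensen's inequality give

$$\Pr(G)\ge\Big(\int\pi\{z:(z,x)\in E\}^r\,d\mu(x)\Big)^r\ge\gamma,\qquad\text{where }\gamma=\delta^{r^2}.$$

The vectors $\bar z=\max_az^a\in Z_{rk}$ and $\underline x=\min_bx^b$ are independent, and $\bar z\le\underline x$ on $G$. Lemma 3.1 gives a $(\gamma/2)$-interpolating set $W$ for the distribution of $\underline x$ and the set $Z_{rk}$, with $|W|\le8B(rk)\gamma^{-3}$.

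With probability at least $\gamma/2$, the event $G$ occurs and some point of $W$ lies between $\bar z$ and $\underline x$. Hence a single $w\in W$ satisfies

$$\Pr(G\text{ and }\bar z\le w\le\underline x)\ge\frac{\gamma^4}{16B(rk)}.$$

On this event each of the $r$ independent pairs $(z^a,x^a)$ belongs to the set in the statement. It remains to take $r$-th roots. □

*Proof.* (of Theorem 3.1): 1) We first reduce to finitely many apexes. For each $i$ let $G_i$ consist of $0$ and the numbers

$$\min\big\{g:\mu\{x_i\le g\}\ge\min(j\delta/(2n),1)\big\},\qquad 1\le j\le\lceil2n/\delta\rceil.$$

Then $Z'=Z_k\cap\prod_iG_i$ has at most $(3n/\delta)^n$ points. Let $z\in Z_k$ with $\mu(K(z))>0$, and round each $z_i$ up to the nearest $z_i'\in G_i$. Then $z'\in Z'$ and $\mu\{z_i\le x_i<z_i'\}\le\delta/(2n)$, so $\mu(K(z)\setminus K(z'))\le\delta/2$. It therefore suffices to find a $(\delta/2)$-interpolating set for $(\mu,Z')$.

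Start with $W=\emptyset$. At each step put

$$E_z=K(z)\setminus\bigcup_{w\in W,\ w\ge z}K(w),\qquad A=\{z\in Z':\mu(E_z)>\delta/2\},\qquad\Phi=\sum_{z\in A}\mu(E_z).$$

Stop if $A$ is empty. Otherwise apply Lemma 3.2 to the uniform measure on $A$ and the set $E=\{(z,x):z\in A,\ x\in E_z\}$, and add the resulting point to $W$. This decreases $\Phi$ by at least $\tau|A|\ge\tau\Phi$, where $\tau=(\delta/2)^{4r}/(16B(rk)^{1/r})$.

Initially $\Phi\le|Z'|$, and $\Phi>\delta/2$ as long as $A\ne\emptyset$. So the number of steps is at most

$$1+\tau^{-1}\ln(2|Z'|/\delta)\le1+\frac{6n^2}{\tau\delta}\le100n^2\delta^{-9r}B(rk)^{1/r}.$$

2) Let $\lambda=\ln(1/\delta)$. If $\lambda\le n$, use 1) with $k=n$ and $r=\lceil\sqrt{n/\lambda}\rceil$. Then $\ln|W|=O(\sqrt{n\lambda})$ and (2.1) applies. If $\lambda>n$, use Lemma 3.1 with $s=n/(2\lambda)$. Then

$$|W|\le\delta^{-1}(4\lambda/n)^{4n}e^{2n}\le\delta^{-1}R(n,1/\delta)^{19}.\qquad\square$$

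REMARK 3.1. For $e^{-n}\le\delta\le1/2$, Lemma 3.2 with $k=n$ and the best $r$ gives the lower bound $\exp(-O(\sqrt{n\ln(1/\delta)}))$. For measures on $\{0,1\}^n$, with $E$ the set of all pairs $z\le x$, this is due to [9, 10]. The proof in [9] uses a union bound over the $2^n$ vertices. Lemma 3.1 takes its place here and makes the estimate independent of the number of values of each coordinate.

## 4. Minimization of ICAR functions

**Theorem 4.1.** *Let $X\subset\mathbf R^n_+$ be finite and nonempty, and let $m\ge2$. There is a deterministic method of cost at most $mR(n,m)^C\ln(2|X|)$ that, for every l.s.c. ICAR function $f$, returns a value $\underline v$ and a point $\bar x\in X$ with*

$$v_m(f,X)\le\underline v\le\min_Xf\le f(\bar x)\le u_m(f,X).$$

*Proof.* We use the following result of [8]. A family of subsets of a finite set $U$, of VC-dimension at most $d$, has a *net* of $O(d\ln(2d))$ points. This is a subset of $U$ meeting every member with more than $|U|/4$ elements.

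Apply it to the complements of unions of at most $m$ cones. These have at most $(d+1)^{nm}$ traces on any $d$ points, so their VC-dimension is $O(nm\ln(nm))$. They therefore have nets of $O(nm\ln^2(nm))$ points.

Put $U_0=X$. While $U_t\ne\emptyset$, let $\mu_t$ be the uniform measure on $U_t$ and perform the following round.

1. Choose a $1/(4m)$-interpolating set $W_t$ for $(\mu_t,\mathbf R^n_+)$ and a net $N_t\subset U_t$ for the above family. Evaluate $f$ on $W_t\cup N_t$.
2. For $x\in U_t$ put $g_t(x)=\max\{f(w):w\in W_t,\ w\le x\}$, with $\max\emptyset=-\infty$.
3. Obtain $U_{t+1}$ by deleting the $\lceil|U_t|/2\rceil$ points with the largest values of $g_t$. Let $\alpha_t$ be the least of these values.

Return $\underline v=\min_t\alpha_t$ and a point $\bar x$ minimizing $f$ on $\bigcup_tN_t$. There are at most $1+\log_2|X|$ rounds. The bound on the cost follows from Theorem 3.1, (2.1) and $R(n,4m)\le R(n,m)^2$.

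Every $x\in X$ is deleted in some round $t$, and then $f(x)\ge g_t(x)\ge\alpha_t$. Hence $\underline v\le\min_Xf$.

Let $F$ be a union of at most $m$ cones whose apexes satisfy $f\ge v$. By the choice of $W_t$ we have $\mu_t\{g_t\ge v\}\ge\mu_t(F)-1/4$. Therefore

$$\mu_t(F)\ge3/4\ \Longrightarrow\ \alpha_t\ge v.$$

By the choice of $N_t$ it follows that

$$\text{either }\ \underline v\ge v,\ \text{ or some }N_t\text{ contains a point outside }F.\tag{4.1}$$

Now let $q\in\mathcal M_m(f)$. By Proposition 2.1 we may take $F=\{q\ge v\}$ in (4.1). With $v=\min_Xq$ the second alternative is impossible. This proves $\underline v\ge v_m(f,X)$.

If $\min_Xf=+\infty$, the remaining inequality is trivial. Otherwise, since $X$ is finite, we can choose $v>\min_Xf$ so that every $x\in X$ with $q(x)<v$ satisfies $q(x)\le\min_Xf$. The first alternative is now impossible. So some $x\in\bigcup_tN_t$ satisfies $q(x)\le\min_Xf$, and $f(\bar x)\le f(x)$. As $q$ is arbitrary, $f(\bar x)\le u_m(f,X)$. □

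Convexity along rays lets us pass to compact sets, at a cost logarithmic in the accuracy.

**Corollary 4.1.** *Let $0<a<b$, $0<\varepsilon<1$ and $m\ge2$, and let $X\subset[a,b]^n$ be nonempty and compact. There is a deterministic method of cost at most $mR(n,m)^C\ln(2+\varepsilon^{-1}\ln(b/a))$ that, for every finite ICAR function $f$, returns $\underline v$ with*

$$v_m(f,X)-\varepsilon\big(f(2b\mathbf 1)-f(0)\big)\le\underline v\le\min_Xf.$$

*Proof.* Round the coordinates of each $x\in X$ down to numbers of the form $b(1-\varepsilon)^j$, and apply Theorem 4.1 to the resulting set $Y$. We have $|Y|\le(2+\varepsilon^{-1}\ln(b/a))^n$ and $\min_Yf\le\min_Xf$.

If cones $K(z^j)$ cover $X$, we may assume $z^j\le b\mathbf 1$, and the cones $K((1-\varepsilon)z^j)$ cover $Y$. Convexity along rays gives

$$f((1-\varepsilon)z)\ge f(z)-\varepsilon\big(f(2z)-f(z)\big).$$

Now apply both parts of Proposition 2.1. □

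REMARK 4.1. One need not know a suitable $m$ in advance, since the method can be run for $m=2,4,8,\dots$. Moreover (4.1) uses only the monotonicity of $f$. A lower bound for an arbitrary objective on boxes $[a,b]\subset[0,1]^d$, if it does not decrease when the box shrinks, is an increasing function of $(a,\mathbf 1-b)$. (Empty boxes get the value $+\infty$.) So on a finite feasible set the same method, with $n=2d$, matches the bound given by the best covering with $m$ boxes.

## 5. Lower bounds

Consider two tasks, each weaker than what Theorem 4.1 achieves for a finite IPH function $p$:

- (D) return a number between $\frac12v_m(p,X)$ and $\min_Xp$;
- (P) return a point $x\in X$ with $p(x)\le2u_m(p,X)$.

A randomized method *solves* a task if it succeeds with probability at least $2/3$ for every finite continuous IPH function.

**Theorem 5.1.** *Let $n\ge n_0$ and $m\ge n^4$. There is a finite set $X\subset\mathbf R^n_+$ with $\ln|X|=O(n+\ln m)$ such that every randomized method solving (D), and every randomized method solving (P), has cost at least $mR(n,m)^c$.*

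For sets of this size Theorem 4.1 and (2.1) give the upper bound $mR(n,m)^{O(1)}$.

DEFINITION 5.1. Let $X,Z\subset\mathbf R^n$ be finite nonempty sets with uniform measures $\mu,\pi$. The pair $(X,Z)$ is a *$(\sigma,\theta)$-design* if

1. $|X|\ge2$ and no two distinct points of $X$ are comparable;
2. $\mu\{x:x\ge z_0\}=\pi\{z:z\le x_0\}=\sigma>0$ for all $z_0\in Z$ and $x_0\in X$;
3. $\pi(Z')\mu(X')\le\theta$ whenever $z\le x$ for all $z\in Z'$ and $x\in X'$.

A Cartesian product of designs is a design, and the parameters multiply. Adding constant coordinates does not change the parameters.

**Lemma 5.1.** *Let $(X,Z)$ be a $(\sigma,\theta)$-design in $\mathbf R^n$ and put $\ell=\ln(100|X|)$. Suppose $\ell\theta<1$ and $m\ge100n\ell/\sigma$. After a strictly increasing change of each coordinate, every method solving (D) or (P) on $X$ has cost greater than $1/(100\sqrt{\ell\theta})$.*

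*Proof.* Change the coordinates so that $X$ and $Z$ lie in a grid $\Gamma=\{1,4,\dots,4^J\}^n$. Put

$$\tau=\sqrt{\ell\theta},\qquad\Gamma_0=\{z\in\Gamma:\mu(K(z))\le\tau\}.$$

Form $G\subset Z$ by taking each point independently with probability $\rho=\min(1,\ell/(\sigma|Z|))$. Independently choose $y\in X$ uniformly. Define

$$p_0(x)=\max_{z\in\Gamma_0}\langle1/z,x\rangle,\qquad p(x)=\max_{z\in\Gamma_0\cup G}\langle1/z,x\rangle,\qquad p^y(x)=\min\Big\{p(x),\ \max_i\frac{x_i}{4y_i}\Big\},$$

where an empty maximum is $0$. These functions are continuous and IPH.

Suppose a method has cost $Q\le1/(100\tau)$. We claim that its runs on $p$ and $p^y$, with the same random choices, differ with probability at most $1/50$. To prove this we may fix those choices.

For $w\in\mathbf R^n_+$ let $Z(w)=\{z\in Z:\langle1/z,w\rangle>p_0(w)\}$. The value $p(w)$ depends on $G$ only through $G\cap Z(w)$. If $Z(w)\ne\emptyset$, then $\bar z=\max Z(w)\in\Gamma$ satisfies

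$$\langle1/\bar z,w\rangle=\min_{z\in Z(w)}\langle1/z,w\rangle>p_0(w).$$

Hence $\bar z\notin\Gamma_0$, that is, $\mu(K(\bar z))>\tau$. Property 3 of a design now gives $|Z(w)|\le|Z|\theta/\tau$.

Let $Z^*$ be the union of the sets $Z(w)$ over the points evaluated in the run on $p$. The event $z\in Z^*$ is independent of the event $z\in G$, because the latter has no effect on the run until a point $w$ with $z\in Z(w)$ has been chosen. Thus

$$\mathbf E|G\cap Z^*|=\rho\,\mathbf E|Z^*|\le\rho Q|Z|\theta/\tau.$$

For each evaluated $w$ with $p(w)>0$, choose $z_w\in\Gamma_0\cup(G\cap Z(w))$ with $p(w)=\langle1/z_w,w\rangle$. If $p^y(w)\ne p(w)$, then $p(w)>0$ and $(z_w)_i\le w_i/p(w)<4y_i$ for all $i$. The coordinates of $z_w$ and $y$ are powers of $4$, so $y\in K(z_w)$. Since $y$ is independent of the run on $p$, the two runs differ with probability at most

$$Q\tau+\sigma\,\mathbf E|G\cap Z^*|\le Q\tau+Q\ell\theta/\tau=2Q\tau\le1/50.$$

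This proves the claim.

The cones with apexes in $G$ fail to cover $X$ with probability at most $|X|e^{-\ell}=1/100$. By Markov's inequality, $|G|>100\ell/\sigma$ with probability at most $1/100$. Call $G$ *good* if neither happens.

For good $G$ we have $v_m(p,X)\ge1$, while always $\min_Xp^y\le p^y(y)\le1/4$. A method solving (D) therefore gives different outputs on $p$ and $p^y$ with probability at least $1/3-1/50$. This contradicts the claim.

For (P), consider the min-type minorants $\min\{\langle1/z,x\rangle,\,x_i/(4y_i)\}$ of $p^y$, where $z\in G$ and $i\le n$. For good $G$ there are at most $m$ of them. Their maximum is at least $1$ at each $x\in X\setminus\{y\}$, because $x\not\le y$ implies $x_i\ge4y_i$ for some $i$. Thus $u_m(p^y,X)=1/4$, and $y$ is the only acceptable output.

The run on $p$ returns $y$ with probability at most $1/2$. By the claim, the run on $p^y$ does so with probability at most $1/2+1/50$. This is less than the required $2/3-1/50$. □

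We use two designs. The first is a form of the usual hard instance of set disjointness [3]. The second uses dyadic rectangles of equal area, familiar from [12].

**Lemma 5.2.** *1) For each integer $s\ge2$ there is a $(1-1/s,\,1/4)$-design in $\mathbf R^s$ with $|X|=s$.*

*2) For each integer $b\ge1$ there is a $(2^{-b},\,4^{-b}/(b+1))$-design in $\mathbf R^4$ with $|X|=4^b$.*

*Proof.* 1) Let $Z$ consist of the unit vectors $e_i$, and $X$ of the vectors $\mathbf 1-e_i$. We have $e_i\le\mathbf 1-e_j$ exactly when $i\ne j$. So in property 3 we have $\pi(Z')+\mu(X')\le1$.

2) Let $X=\{(u,-u,v,-v):u,v\in\{0,\dots,2^b-1\}\}$. Consider the dyadic rectangles $[u_1,u_2]\times[v_1,v_2]$ of this square grid that contain $2^b$ points, and let $Z$ consist of the corresponding vectors $(u_1,-u_2,v_1,-v_2)$. Then $z\le x$ means that the rectangle contains the point. There are $b+1$ shapes, and the $2^b$ rectangles of each shape partition the grid. This gives properties 1 and 2.

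Any $j$ rectangles with a common point have different shapes, so they share at most $2^{b-j+1}$ points. Hence the product in property 3 is at most

$$\max_{j\ge1}\ \frac{j}{(b+1)2^b}\cdot\frac{2^{b-j+1}}{4^b}=\frac{4^{-b}}{b+1}.\qquad\square$$

*Proof.* (of Theorem 5.1): Write $\lambda=\ln m$ and $R=R(n,m)$, and let $Q$ be the cost. All estimates below hold for large $n$, uniformly in $m$.

Suppose first that $\lambda\le n/576$. Put $s=\lceil3\sqrt{n/\lambda}\rceil$ and $d=\lfloor n/s\rfloor\ge\sqrt{n\lambda}/8$. Take the product of $d$ copies of the first design. Then

$$\ell\le2n,\qquad\theta=4^{-d},\qquad\ln(1/\sigma)\le2n/s^2\le2\lambda/9.$$

Thus $100n\ell/\sigma\le200n^2m^{2/9}\le m$. Lemma 5.1 gives

$$\ln Q\ge d\ln2-\ln(100\sqrt{2n})\ge\frac{\sqrt{n\lambda}}{12}\ge\lambda+\frac{\sqrt{n\lambda}}{24}\ge\ln(mR^{1/24}).$$

Suppose now that $\lambda>n/576$. Let $k$ be the largest integer with $100n\,2^k\ln(100\cdot4^k)\le m$. Then $\lambda\le k\le2\lambda$. Put $d=\lfloor n/576\rfloor\le k$ and write $k=b_1+\dots+b_d$ with integers $b_j\ge\lfloor k/d\rfloor$. Take the product of the corresponding designs of the second kind.

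Here $\sigma=2^{-k}$ and $\ell=\ln(100\cdot4^k)=O(\lambda)$. The maximality of $k$ gives $m\le400n\ell2^k$. Also

$$b_j+1\ge\max(2,\lambda/n)\ge(1+\sqrt{\lambda/n})^{1/2}.$$

By Lemma 5.1,

$$Q\ge\frac{2^k\prod_j(b_j+1)^{1/2}}{100\sqrt\ell}\ge\frac{mR^{1/2400}}{40000\,n\ell^{3/2}}.$$

Finally $\lambda\le nR^{2/n}$ and $R\ge(25/24)^n$. So the last denominator is at most $R^{1/4800}$, and $Q\ge mR^{1/4800}$. □

The next example shows that the subexponential bound depends on the choice of elementary functions.

EXAMPLE 5.1. A function $f$ that is $1$-Lipschitz in the Euclidean norm has the minorants $f(z)-\|x-z\|$. For a random unit vector $u$ put

$$f^+(x)=\max\{\tfrac12,\ \sqrt2-\|x-u\|,\ \sqrt2-\|x+u\|\},\qquad f^-(x)=\min\{\tfrac12,\ \|x-u\|-\tfrac14\}.$$

Two minorants prove that $f^+\ge0$ on the unit ball, whereas $f^-(u)=-1/4$. Both functions equal $1/2$ outside the balls of radius $0.92$ about $\pm u$. By monotonicity of the surface area of convex bodies, a ball of this radius contains at most a fraction $0.92^{n-1}$ of the unit sphere. So telling $f^+$ from $f^-$ takes exponentially many evaluations, although $m=2$.

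## 6. IPH functions on the unit simplex

The support set of an IPH function splits into parts indexed by the sets $\mathcal T(l)$ [13, Proposition 5.4]. We shall see that on $S$, if a relative error $\varepsilon$ is allowed, only the parts with $|\mathcal T(l)|=O(\varepsilon^{-1}\ln m)$ matter. Recall that $\Lambda$ is defined by (1.1).

**Theorem 6.1.** *Let $2\le n\le m\le e^n$ and $0<\varepsilon<1$.*

*1) There is a deterministic method of cost at most $e^{C\Lambda}\ln(2/\varepsilon)$ that, for every finite IPH function $p$, returns $\underline v$ with*

$$(1-\varepsilon)v_m(p,S)\le\underline v\le\min_Sp.\tag{6.1}$$

*2) There is a randomized method with the same bound on its cost and the following property. If some $q\in\mathcal M_m(p)$ satisfies $q\ge(1-\varepsilon)p$ on $S$, then with probability at least $2/3$ it returns $\bar x\in S$ with $p(\bar x)\le(1-\varepsilon)^{-2}\min_Sp$.*

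An *$\eta$-thinning* of $x\in S$ is the random point $\tilde x\in S$ obtained by setting each coordinate to zero independently with probability $\eta$ and then rescaling. If nothing is left, we put $\tilde x=x$.

**Lemma 6.1.** *Let $z^1,\dots,z^m\in\mathbf R^n_+$, $0<\eta<1/2$ and $k\ge\eta^{-1}\ln(4m)$. Suppose $x\in S$ lies in none of the cones $K((1-2\eta)z^j)$ with $z^j\in Z_k$. Then, with probability at least $1/4$, an $\eta$-thinning of $x$ lies in none of the cones $K(z^1),\dots,K(z^m)$.*

*Proof.* By Markov's inequality, the deleted coordinates have sum at most $2\eta$ with probability at least $1/2$. With probability at least $1-me^{-\eta k}\ge3/4$, every set $\mathcal T(z^j)$ with more than $k$ elements contains a deleted index. Suppose both events occur and $\tilde x\ge z^j$. Then $z^j\in Z_k$ and $x\ge(1-2\eta)\tilde x\ge(1-2\eta)z^j$, contrary to the hypothesis. □

*Proof.* (of Theorem 6.1): Put $\eta=\varepsilon/3$ and $k=\lceil\eta^{-1}\ln(4m)\rceil$. Let $Y$ be the set of points of $(\eta/n)\mathbf Z^n_+$ whose coordinates have sum in $[1-\eta,1]$. Every point of $S$ lies above a point of $Y$, so $\min_Yp\le\min_Sp$.

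Run the method of Theorem 4.1 on $Y$, but require $W_t$ to be interpolating only for $(\mu_t,Z_k)$. As before, $\underline v\le\min_Yp$. The alternative (4.1) remains valid when all apexes of $F$ lie in $Z_k$. For part 2), also evaluate $p$ at four independent $\eta$-thinnings of $y/\sum_iy_i$ for every $y\in\bigcup_tN_t$, and return the best of these points.

We estimate the cost. If $\varepsilon\le\sqrt{(\ln m)/n}$, part 2) of Theorem 3.1 gives $\ln|W_t|=O(\sqrt{n\ln m})=O(\Lambda)$. Otherwise use part 1) with $r=\lceil1/\varepsilon\rceil$. Since $rk\ge\varepsilon^{-2}\ln m$, inequality (3.1) gives

$$\ln|W_t|\le\ln(100n^2)+9r\ln(4m)+k\ln\Big(700\Big(1+\frac{n\varepsilon^2}{\ln m}\Big)\Big)=O(\Lambda).$$

The nets have $m^{O(1)}$ points, and there are $O(n\ln(n/\varepsilon))$ rounds. As $n\le m\le e^{\Lambda}$, the cost is as stated.

Let $q\in\mathcal M_m(p)$ and $v\in\mathbf R$. Write $\{q\ge v\}=\bigcup_jK(z^j)$ as in Proposition 2.1, and put

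$$F=\bigcup_{z^j\in Z_k}K((1-\varepsilon)z^j).$$

By homogeneity, $p\ge(1-\varepsilon)v$ at the apexes of $F$. If $y\in Y\setminus F$, then $y/\sum_iy_i$ satisfies the hypothesis of Lemma 6.1, because $(1-\eta)(1-2\eta)\ge1-\varepsilon$. So its thinning satisfies $q(\tilde x)<v$ with probability at least $1/4$.

For $v=\min_Sq$ this is impossible. Hence $Y\subset F$, and (4.1) gives $\underline v\ge(1-\varepsilon)\min_Sq$. This proves 1).

Now let $q$ be as in 2), and take any $v$ with $(1-\varepsilon)v>\min_Sp$. By (4.1), some $N_t$ contains a point outside $F$. With probability at least $1-(3/4)^4>2/3$, one of its four thinnings satisfies $(1-\varepsilon)p(\tilde x)\le q(\tilde x)<v$. Thus $p(\bar x)<v/(1-\varepsilon)$ with probability at least $2/3$. Letting $v$ decrease to $(1-\varepsilon)^{-1}\min_Sp$ proves 2). □

**Theorem 6.2.** *Let $n\ge n_0$, $n^2\le m\le e^n$ and $0<\varepsilon\le10^{-3}$. Suppose a randomized method returns a number satisfying (6.1) with probability at least $2/3$ for every finite continuous IPH function $p$. Then its cost is at least $e^{c\Lambda}$.*

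*Proof.* The task becomes no harder when $m$ decreases or $\varepsilon$ increases. If $\ln m>10^{-6}n$, replace $(m,\varepsilon)$ with $(\lfloor e^{10^{-6}n}\rfloor,10^{-3})$; both values of $\Lambda$ are of order $n$. Otherwise replace $\varepsilon$ with $\bar\varepsilon$. So, writing $\lambda=\ln m$ and $\omega=n\varepsilon^2/\lambda$, we may assume

$$\omega\ge1,\qquad\varepsilon\le10^{-3},\qquad\Lambda=\frac\lambda\varepsilon\ln(2+\omega).$$

Put

$$k=\Big\lfloor\frac{\lambda}{100\varepsilon}\Big\rfloor,\qquad t=\Big\lfloor\frac n{2\sqrt\omega}\Big\rfloor,\qquad a=\frac{1+4\varepsilon}n.$$

Then $5\lambda\le\lambda/(200\varepsilon)\le k\le n/2$ and $t\ge n/(4\sqrt\omega)$.

A random $k$-subset of $\{1,\dots,n\}$ misses a given set of at most $8\varepsilon n$ indices with probability at least $(1-16\varepsilon)^k\ge m^{-1/3}$. Take $\lceil nm^{1/3}\rceil\le m-n$ such subsets independently. Since $2^ne^{-n}<1$, there is a family $\mathcal F$ of at most $m-n$ sets of size $k$ such that every set of at most $8\varepsilon n$ indices misses a member of $\mathcal F$.

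Apply a uniformly random permutation of the indices to $\mathcal F$. Let $I$ be a uniformly random set of $\lceil\varepsilon n\rceil\le2\varepsilon n$ indices. Write $x_{(j)}$ for the $j$-th largest coordinate of $x$, and define three continuous IPH functions:

$$\begin{aligned}
p_0(x)&=a^{-1}\max\{x_{(1)},\,2x_{(t)}\},\\
p^+(x)&=a^{-1}\max\{x_{(1)},\,2x_{(t)},\,2\max_{T\in\mathcal F}\min_{i\in T}x_i\},\\
p^-(x)&=a^{-1}\max\{x_{(1)},\,2\min(x_{(t)},\max_{i\in I}x_i)\}.
\end{aligned}$$

Let $x\in S$ with $x_{(1)}<a$, and suppose exactly $\beta$ coordinates are less than $a/2$. Then $1\le na-\beta a/2$, so $\beta\le8\varepsilon n$. Hence $\min_{i\in T}x_i\ge a/2$ for some $T\in\mathcal F$. The minorants $x_i/a$ and $2\min_{i\in T}x_i/a$ therefore show that $v_m(p^+,S)\ge1$.

On the other hand, at the point of $S$ that is zero on $I$ and constant elsewhere,

$$p^-\le\frac1{(1+4\varepsilon)(1-2\varepsilon)}<1-\varepsilon.$$

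So the outputs on $p^+$ and $p^-$ must differ with probability at least $1/3$.

Run the method on $p_0$ with the same random choices. For each evaluated point $x$ let $J(x)$ be the set of indices of its $t$ largest coordinates, with a fixed rule for ties. These sets are independent of $\mathcal F$ and $I$.

We have $p^+(x)=p_0(x)$ unless some $T\in\mathcal F$ lies in $J(x)$. Since $m\le2^{k/2}$ and $t\le n/2$, this has probability at most

$$m(t/n)^k\le(t/n)^{k/2}\le(4\omega)^{-k/4}\le e^{-\Lambda/800}.$$

We have $p^-(x)=p_0(x)$ unless $I$ misses $J(x)$. This has probability at most

$$e^{-\varepsilon t}\le e^{-\lambda\sqrt\omega/(4\varepsilon)}\le e^{-\Lambda/8}.$$

If neither event occurs at any evaluated point, the three runs coincide. Hence the cost $Q$ satisfies $2Qe^{-\Lambda/800}\ge1/3$. Since $\Lambda\ge\lambda\ge2\ln n$, this proves the theorem for large $n$. □

EXAMPLE 6.1. Let $m=n^3$ and let $n\to\infty$. For fixed $\varepsilon\le10^{-3}$, the least cost of obtaining (6.1) is $n^{\Theta(\ln n)}$. For $\varepsilon=n^{-1/4}$ it is $\exp(\Theta(n^{1/4}\ln^2n))$. For $e^{-n}\le\varepsilon\le n^{-1/2}$ it is $\exp(\Theta(\sqrt{n\ln n}))$.
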